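\documentclass[onecolumn,journal,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gal}{Gal}

\title{Padded Bilinear Codes for Secure, Private, and Batch Distributed Matrix Multiplication: Removing the Factor of 2 for Almost All Partitions with Subquadratically Many Colluders and Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
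Suppose that two matrices are cut into $m$-by-$p$ and $p$-by-$n$ blocks and that each worker multiplies one pair of coded blocks. Every linear code then needs at least $R(p,m,n)$ workers, where $R$ is the bilinear complexity of matrix multiplication. The best general construction secure against $T$ colluding workers, due to Yu and Avestimehr, has recovery threshold $2R(p,m,n)+2T-1$. We show that any bilinear algorithm can be turned into a secure, straggler-tolerant code for a slightly smaller partition, without adding any workers. As a result, $R(p+2t,m+t+s,n+t+s)$ workers suffice against any $T$ colluders and any $S$ stragglers, where $t=\lfloor\sqrt T\rfloor$ and $s=\lfloor\sqrt S\rfloor$. For $p=m=n$ and $T,S=o(n^2)$, this is $(1+o(1))R(n,n,n)$ for almost all $n$. We prove corresponding results for private, fully private, and batch multiplication. Over sufficiently large finite fields the codes are linear, and so they are asymptotically optimal among linear codes in this range. Over any other finite field, the same numbers of workers suffice if the block dimensions are divisible by a suitable integer.
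\end{abstract}

\section{Introduction}

A master who distributes a large matrix product must cope with workers that respond late or never, and with workers that pool their data to learn the inputs. Coded computing addresses both problems by giving each worker linear combinations of blocks of the inputs \cite{poly,matdot,lcc,changtandon}. A code is judged by the number of workers it uses and by its recovery threshold, the number of responses that always suffice for decoding.

For a partition into $m$-by-$p$ and $p$-by-$n$ blocks, Yu, Maddah-Ali, and Avestimehr \cite{entangled} showed that the best linear recovery threshold lies between the bilinear complexity $R=R(p,m,n)$ and $2R-1$. Yu and Avestimehr \cite{source} extended their entangled polynomial codes to three further problems. They obtained thresholds $2R+T-1$ and $2R+2T-1$ when one or both inputs must be hidden from $T$ colluders, $2R$ or $2R+1$ when the request must be hidden from a single worker, and analogous thresholds with $2LR$ in place of $2R$ for a batch of $L$ products. In each case a factor of $2$ in the leading term is left open.

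To our knowledge, these remain the best bounds in terms of $R$ for general partitions. Zhu and Li \cite{zhuli} extended the private schemes to $T$ colluders, with threshold $2R+2T-1$, and Soto \cite{soto} studied extensions of secure codes to all fields. Polynomial codes for the grid partition have been refined in \cite{zyt,grid}, and codes for $p=1$ in \cite{shift,function}. The latter two families are strong for small partitions, but they follow the schoolbook product and use at least $pmn$ workers. When only stragglers matter, one can instead append checksums to a fast algorithm, as done by Wang and Duursma \cite{pluto} and Spiizer \cite{spiizer}. For $p=m=n$ this costs about $n$ extra workers per worst-case straggler. That overhead is $o(R)$ only for $o(R/n)$ stragglers, and $R/n\le n^{5/4+o(1)}$ by the recent bound $\omega\le 9/4$ on the matrix multiplication exponent \cite{openai,avz}.

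In this paper we remove the factor of $2$ for almost all partitions, provided that the numbers of colluders and stragglers are small compared with the numbers of blocks. For $p=m=n$, both may be anything in $o(n^2)$. Our construction, which we call a \emph{padded bilinear code}, borders the inputs with a few block rows and columns, changes bases, and runs a bilinear algorithm for the bordered size. The main point is that a border of width $t$ handles $(t+1)^2-1$ bad workers, whatever the algorithm is. The factor of $2$ in front of $R$ is thereby traded for a small shift in its arguments, and such a shift is negligible for almost all partitions. The same construction covers the secure, private, and batch problems, and it can be implemented over any finite field if the block dimensions satisfy a divisibility condition.

Unlike the thresholds of \cite{source}, ours depend on the number of stragglers. We claim no improvement when the number of colluders or stragglers is large compared with the number of blocks. We do show that reaching $(1+o(1))R(n,n,n)$ workers with a linear code and $\Omega(n^2)$ colluders or stragglers would imply a superquadratic lower bound for matrix multiplication.

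\section{Overview of Coded Matrix Multiplication and Bilinear Algorithms}\label{sec:pre}

We use the model of \cite{source}, except that we store the first input already transposed. The field $\bF=\bF_q$ is finite. The input $A$ consists of $m$-by-$p$ blocks of size $k_1\times k_2$, the input $B$ consists of $p$-by-$n$ blocks of size $k_2\times k_3$, and the master wants $AB$. Worker $i\in[N]$ receives $\tilde A_i\in\bF^{k_1\times k_2}$ and $\tilde B_i\in\bF^{k_2\times k_3}$ and returns $\tilde C_i=\tilde A_i\tilde B_i$. A code has \emph{recovery threshold} $K$ if $AB$ can always be decoded from any $K$ results. Thus threshold $N-S$ means that any $S$ stragglers are tolerated. The decoder has no access to the inputs or to the random keys that mask them.

A code is \emph{linear} if it has the following form. Each $\tilde A_i$ is an $\bF$-linear combination of the blocks of $A$ and of a list $Z$ of independent, uniformly random key blocks. Each $\tilde B_i$ is formed in the same way from $B$ and an independent list $Z'$. For each set of $K$ workers, every block of $AB$ is a fixed $\bF$-linear combination of their results.

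\subsection{Bilinear Algorithms}

For a scalar matrix $a$ and a block matrix $A$ of the same format, write $\langle a,A\rangle=\sum_{j,k}a_{jk}A_{jk}$. For a scalar matrix $c$ and a single block $C$, write $c\otimes C$ for the block matrix $(c_{jk}C)$. A \emph{bilinear algorithm of length $N$} for $(p,m,n)$ consists of matrices $a_i\in\bF^{m\times p}$, $b_i\in\bF^{p\times n}$, and $c_i\in\bF^{m\times n}$ such that
\begin{align}\label{eq:alg}
AB=\sum_{i=1}^N c_i\otimes\big(\langle a_i,A\rangle\langle b_i,B\rangle\big)\qquad\text{for all }A,B.
\end{align}
Whether this identity holds does not depend on the block sizes. The least possible length is $R(p,m,n)$.

We use the following standard facts \cite{bcs}. The function $R$ is symmetric, and it is nondecreasing and subadditive in each argument. The exponent $\omega$ depends only on the characteristic of $\bF$. It satisfies $n^{\omega}\le R(n,n,n)=O(n^{\tau})$ for every $\tau>\omega$, with a constant that depends only on $\tau$ and the characteristic.

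\subsection{Entangled Polynomial Codes and the Factor of 2}

The codes of \cite{entangled,source} treat the $R$ products in an optimal algorithm as unrelated tasks. They pass one Lagrange polynomial through the blocks $\langle a_i,A\rangle$ and $T$ keys, and another through the blocks $\langle b_i,B\rangle$ and $T$ keys. Each polynomial has degree $R+T-1$, so interpolating their product takes $2R+2T-1$ evaluations.

We avoid this doubling by using a symmetry of matrix multiplication. For invertible $G,H,J$,
\begin{align}\label{eq:sandwich}
(GAH)(H^{-1}BJ)=G(AB)J,
\end{align}
so one algorithm gives a whole family of algorithms of the same length \cite{degroote}. We will show that, on suitably padded inputs, a generic member of this family is already secure and straggler-tolerant.

\section{Secure, Private, and Batch Settings and Main Results}\label{sec:main}

\subsection{Secure Distributed Matrix Multiplication}

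A code is \emph{$(T_A,T_B)$-secure} if, for uniformly random inputs,
\begin{align}
I(\{\tilde A_i\}_{i\in\cT};A)=0\ \text{ whenever }|\cT|\le T_A,\qquad
I(\{\tilde B_i\}_{i\in\cT};B)=0\ \text{ whenever }|\cT|\le T_B.
\end{align}
Since the two inputs are encoded with independent keys, the one-sided and fully $T$-secure settings of \cite{source} are the cases $(T,0)$ and $(T,T)$. Throughout, $S$ is the number of stragglers to be tolerated, and $\kappa=\max\{1,T_A,T_B,S\}$.

\begin{theorem}\label{thm:sec}
Let $u_A,v_A,u_B,v_B,u_C,v_C$ be nonnegative integers with
\begin{align}\label{eq:budget}
T_A<(u_A+1)(v_A+1),\qquad T_B<(u_B+1)(v_B+1),\qquad S<(u_C+1)(v_C+1),
\end{align}
and put
\begin{align}
\hat p=p+v_A+u_B,\qquad \hat m=m+u_A+u_C,\qquad \hat n=n+v_B+v_C.
\end{align}
Let $N$ be the length of any bilinear algorithm for $(\hat p,\hat m,\hat n)$ over $\bF_q$, for example $N=R(\hat p,\hat m,\hat n)$. Put $d=\max\{\hat p,\hat m,\hat n\}$ and $q_0=4\kappa d(N+1)^\kappa$.
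\begin{itemize}
\item[(a)] If $q>q_0$, there is a $(T_A,T_B)$-secure linear code for the partition $(p,m,n)$ with $N$ workers and recovery threshold $N-S$.
\item[(b)] For any $q$, let $e$ be a positive integer with $q^e>eq_0$, and suppose that $e$ divides $k_1,k_2,k_3$. Then there is a $(T_A,T_B)$-secure code with $N$ workers and recovery threshold $N-S$, whose encoders and decoders are $\bF_q$-linear in the matrix entries.
\end{itemize}
\end{theorem}

Taking $t=\lfloor\sqrt T\rfloor$ and $s=\lfloor\sqrt S\rfloor$ as padding widths gives the following recovery thresholds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & \cite[Theorem 1]{source} & Theorem \ref{thm:sec}\\ \hline
One-sided $T$-secure & $2R(p,m,n)+T-1$ & $R(p+t,\,m+t+s,\,n+s)-S$\\
Fully $T$-secure & $2R(p,m,n)+2T-1$ & $R(p+2t,\,m+t+s,\,n+t+s)-S$
\end{tabular}
\end{center}
The storage, computation, and communication of a single worker are the same in both columns. The next theorem compares the padded complexity with $R(p,m,n)$ and gives a converse.

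\begin{theorem}\label{thm:opt}
The padding in Theorem \ref{thm:sec} can be chosen so that $N=R(\hat p,\hat m,\hat n)$ satisfies the following bounds.
\begin{itemize}
\item[(a)] Let $p_0,m_0,n_0$ be positive integers, let $\varepsilon>0$, and suppose that
\begin{align}
T_A\le\varepsilon^2p_0m_0,\qquad T_B\le\varepsilon^2p_0n_0,\qquad S\le\varepsilon^2m_0n_0.
\end{align}
Over the partitions $(p,m,n)\in[p_0,2p_0)\times[m_0,2m_0)\times[n_0,2n_0)$, the geometric mean of $N/R(p,m,n)$ is at most $2^{6\varepsilon}$. Moreover, $N\le 2^{\sqrt\varepsilon}R(p,m,n)$ for all but a fraction $6\sqrt\varepsilon$ of these partitions.
\item[(b)] If $p_0=m_0=n_0$, both conclusions of (a) also hold over the partitions $p=m=n\in[n_0,2n_0)$.
\item[(c)] For every $\tau>\omega$ and every partition $p=m=n$ with $\kappa\le n^2$,
\begin{align}
N\le R(n,n,n)+O\big(n^2\kappa^{(\tau-2)/2}\big).
\end{align}
In particular, in a fixed characteristic with $\omega>2$, if $\kappa\le n^{2-\gamma}$ for a constant $\gamma>0$, then $N=(1+o(1))R(n,n,n)$ with no exceptional values of $n$.
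\end{itemize}
Conversely, every $(T_A,T_B)$-secure linear code has recovery threshold at least $R(p,m,n)+T_A+T_B$.
\end{theorem}

\begin{remark}
Let $T,S=o(n^2)$. By part (b), our codes use $(1+o(1))R(n,n,n)$ workers for all but a vanishing fraction of the values $n\in[n_0,2n_0)$ as $n_0\to\infty$. This is what we mean by ``almost all $n$''. For these $n$ and sufficiently large fields, the optimal number of workers and the optimal recovery threshold of linear codes are therefore both $(1+o(1))R(n,n,n)$. No assumption on $\omega$ is involved. The converse concerns linear codes as defined in Section \ref{sec:pre}, so we do not claim optimality within the wider class used in Theorem \ref{thm:sec}(b).
\end{remark}

\begin{remark}
No exceptional set is needed if we fix the number of workers and optimize the partition. Given $N$, let $n^*$ be the largest integer with $R(n^*,n^*,n^*)\le N$. No linear code on $N$ workers supports $p=m=n>n^*$, even without security or stragglers. Theorem \ref{thm:sec} supports $p=m=n=n^*-2\lfloor\sqrt\kappa\rfloor$ whenever this is positive. For $\kappa=o((n^*)^2)$ and sufficiently large fields, the load per worker is thus within a factor $1+o(1)$ of the best possible for linear codes with $p=m=n$.
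\end{remark}

\begin{remark}
The gain is visible at moderate sizes. Four levels of Strassen's algorithm \cite{strassen} give $R(16,16,16)\le2401$. Hence, for $p=m=n=14$, there is a fully $3$-secure code with $2401$ workers and recovery threshold $2398$. It is linear if $q\ge2^{42}$, and it works over $\bF_2$ if $48$ divides the block dimensions. Codes that follow the schoolbook product need at least $2744$ workers, and the threshold of \cite{source} would match ours only if $R(14,14,14)\le1196$.
\end{remark}

\begin{remark}\label{rem:barrier}
Suppose that, for a constant $c>0$ and infinitely many $n$, some linear code with $T_A+T_B+S\ge cn^2$ used $(1+o(1))R(n,n,n)$ workers. The converse would give $cn^2=o(R(n,n,n))$ along these $n$. No superquadratic lower bound on $R(n,n,n)$ is known.

For general shapes, some restriction on the number of colluders is necessary. If $p=m=1$ and $T_A=1=pm$, then every linear code needs $2n=2R(1,1,n)$ workers. We verify this in Section \ref{sec:opt}.
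\end{remark}

\subsection{Private Distributed Matrix Multiplication}

In the private setting the workers store a library $\boldsymbol B=(B^{(1)},\dots,B^{(M)})$, and the master wants $AB^{(D)}$. Worker $i$ receives $\tilde A_i$ and a query $Q_i$, and forms $\tilde B_i$ from the library according to $Q_i$. With $A,\boldsymbol B,D$ independent and uniform, we call the scheme \emph{$T_B$-private} and \emph{$T_A$-secure} if, respectively,
\begin{align}
I(D;\{Q_i,\tilde A_i\}_{i\in\cT},A,\boldsymbol B)&=0\quad\text{whenever }|\cT|\le T_B,\label{eq:priv}\\
I(A;\{Q_i,\tilde A_i\}_{i\in\cT},\boldsymbol B)&=0\quad\text{whenever }|\cT|\le T_A.\label{eq:privsec}
\end{align}
In the fully private setting the workers also store $\boldsymbol A=(A^{(1)},\dots,A^{(M)})$, they form both coded blocks from the query, and the master wants $A^{(D)}B^{(D)}$. The scheme is \emph{fully $T$-private} if
\begin{align}\label{eq:fpriv}
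I(D;\{Q_i\}_{i\in\cT},\boldsymbol A,\boldsymbol B)=0\quad\text{whenever }|\cT|\le T.
\end{align}
A scheme in either setting is called linear if it is linear for every fixed value of the request and the queries.

\begin{theorem}\label{thm:pri}
Under the hypotheses of Theorem \ref{thm:sec}(a) or (b), there is a $T_B$-private and $T_A$-secure scheme with $N$ workers and recovery threshold $N-S$. There is also a fully $\min\{T_A,T_B\}$-private scheme with the same parameters. Under (a), both schemes are linear. Every linear scheme in either setting has recovery threshold at least $R(p,m,n)$.
\end{theorem}

\begin{remark}
The bounds of Theorem \ref{thm:opt} apply to this $N$. In the ranges stated there, they replace the leading term $2R$ of \cite[Theorems 2 and 3]{source} and of \cite{zhuli} by $(1+o(1))R$. A query for $\boldsymbol B$ consists of $Mpn$ field symbols under (a) and $Mpne^2$ under (b). This is longer than the $M$ symbols used in \cite{source}, but it still does not grow with the block dimensions.
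\end{remark}

\subsection{Batch Distributed Matrix Multiplication}

In the batch setting the master wants $L$ products $A^{(\ell)}B^{(\ell)}$, $\ell\in[L]$, and each worker still multiplies a single pair of coded blocks. Security refers to the whole list of left factors or of right factors. In the private versions, each library item is a list of $L$ matrices. Let $R_L(p,m,n)\le LR(p,m,n)$ be the bilinear complexity of $L$ independent products.

\begin{theorem}\label{thm:batch}
Theorems \ref{thm:sec} and \ref{thm:pri} hold for batches of $L$ products, with $N$ the length of any bilinear algorithm for $L$ products of format $(\hat p,\hat m,\hat n)$ and with $q_0$ replaced by $Lq_0$. In particular, one may take $N=R_L(\hat p,\hat m,\hat n)\le LR(\hat p,\hat m,\hat n)$. Parts (a) and (b) of Theorem \ref{thm:opt}, and its converse, hold with $R_L$ in place of $R$.
\end{theorem}

\begin{remark}
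These estimates are uniform in $L$, and they compare $N$ with the true batch complexity $R_L$. In their range they therefore improve both \cite[Theorem 4]{source} and the sharper form, with leading term $2R_L$, that is noted there.
\end{remark}

\section{Achievability Schemes for the Secure Setting}\label{sec:sec}

This section proves Theorem \ref{thm:sec}. We first establish the linear algebra behind condition \eqref{eq:budget}, and then describe the code and verify it.

\subsection{Generic Rows and Columns Determine a Small Space of Matrices}

\begin{lemma}\label{lem:key}
Let $\bK$ be an infinite field, let $0\le u\le a$ and $0\le v\le b$, and let $W\subseteq\bK^{a\times b}$ be a subspace with $\dim W<(u+1)(v+1)$. Then there are full-rank matrices $X\in\bK^{u\times a}$ and $Y\in\bK^{b\times v}$ such that $w\mapsto(Xw,wY)$ is injective on $W$.
\end{lemma}

\begin{proof}
Take row vectors $x_1,\dots,x_{u+1}$ of length $a$ and a $b\times v$ matrix $Y$, all of whose entries are independent indeterminates. Let $X$ have rows $x_1,\dots,x_u$. We work over the field $\Omega=\bK(x_1,\dots,x_{u+1},Y)$. Let $W_0$ be the $\Omega$-span of $W$, and for $1\le j\le u+1$ put
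\begin{align}
W_j=\{w\in W_{j-1}:x_jw=0\},\qquad d_j=\dim x_jW_{j-1}=\dim W_{j-1}-\dim W_j.
\end{align}
The space $W_j$ has a basis with entries in $\bK(x_1,\dots,x_j)$.

For $j\le u$, the automorphism of $\Omega$ that exchanges $x_j$ and $x_{u+1}$ fixes a basis of $W_{j-1}$. Since $W_u\subseteq W_{j-1}$, we get
\begin{align}
d_{u+1}=\dim x_{u+1}W_u\le\dim x_{u+1}W_{j-1}=\dim x_jW_{j-1}=d_j.
\end{align}
Hence $(u+1)d_{u+1}\le\sum_jd_j\le\dim W<(u+1)(v+1)$, and so $d_{u+1}\le v$.

The space $x_{u+1}W_u$ therefore has a basis of at most $v$ row vectors whose entries do not involve $Y$. These rows stay independent after multiplication by some specialization of $Y$, and hence after multiplication by $Y$ itself. Thus $y\mapsto yY$ is injective on $x_{u+1}W_u$.

Suppose that $w\mapsto(Xw,wY)$ had a nonzero kernel on $W_0$. The kernel would contain some $w\ne0$ with entries in $\bK(X,Y)$. This $w$ lies in $W_u$ and satisfies $(x_{u+1}w)Y=0$, so $x_{u+1}w=0$. The entries of $x_{u+1}$ are linearly independent over $\bK(X,Y)$, so $w=0$, a contradiction.

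Consequently some minor of order $\dim W$ of this map is a nonzero polynomial in $X$ and $Y$. Multiply it by a maximal minor of $X$ and a maximal minor of $Y$. As $\bK$ is infinite, the product is nonzero at some point over $\bK$, and this point gives the required matrices.
\end{proof}

\begin{remark}
The dimension bound is sharp, since the conclusion fails for $W=\bK^{(u+1)\times(v+1)}$. When $W$ is spanned by matrix units, the lemma is the familiar fact that a product of MDS codes with redundancies $u$ and $v$ has distance $(u+1)(v+1)$. We need it for arbitrary $W$, because the coefficient matrices of an optimal algorithm are unknown. The statement is in the spirit of the theory of generic initial ideals \cite[Section 15.9]{eisenbud}.
\end{remark}

We apply the lemma inside a rectangle of positions $\cI\times\cK\subseteq[a]\times[b]$. A \emph{$(u,v)$-border} of the rectangle is a union of $u$ of its rows and $v$ of its columns.

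\begin{lemma}\label{lem:poly}
Let $\Gamma$ be a $(u,v)$-border of $\cI\times\cK$, and let $W\subseteq\bF^{a\times b}$ be a subspace with $\dim W<(u+1)(v+1)$. There is a nonzero polynomial $f(P,Q)$ over $\bF$, in the entries of an $a\times a$ matrix $P$ and a $b\times b$ matrix $Q$, with the following properties.
\begin{itemize}
\item It is homogeneous of some degree $\rho\le\dim W$ in each of $P$ and $Q$.
\item Let $P,Q$ have entries in an extension $\bE$ of $\bF$, with $f(P,Q)\ne0$, and let $w$ lie in the $\bE$-span of $W$. If $PwQ$ vanishes on $\Gamma$, then it vanishes on $\cI\times\cK$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the maps $\varphi_{P,Q}(w)=(PwQ)|_{\cI\times\cK}$ and $\psi_{P,Q}(w)=(PwQ)|_\Gamma$. In an $\bF$-basis of $W$, their matrices have entries that are bilinear in $P$ and $Q$. Let $\rho$ be the largest rank of $\varphi_{P,Q}$ over the algebraic closure $\overline\bF$, attained at $(P_0,Q_0)$. All minors of $\varphi$ of order $\rho+1$ are then zero polynomials.

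Apply Lemma \ref{lem:key} over $\overline\bF$ to the image $W'$ of $\varphi_{P_0,Q_0}$, obtaining $X$ and $Y$. Complete $X$ to an invertible $\cI\times\cI$ matrix $g$ in which $X$ occupies the border rows. Complete $Y$ to an invertible $\cK\times\cK$ matrix $h$ in which $Y$ occupies the border columns. If $w'\in W'$ and $gw'h$ vanishes on $\Gamma$, then $Xw'h=0$ and $gw'Y=0$, so $w'=0$. Extending $g$ and $h$ by identity matrices, we conclude that $\psi_{gP_0,Q_0h}$ has rank $\rho$.

Let $f$ be a minor of $\psi$ of order $\rho$ that is nonzero at this point, with $f=1$ if $\rho=0$. Wherever $f\ne0$, we have $\rho\le\rank\psi\le\rank\varphi\le\rho$. Since $\ker\varphi\subseteq\ker\psi$, the two kernels are equal.
\end{proof}

\subsection{The Code}

Fix a bilinear algorithm $(a_i,b_i,c_i)_{i\in[N]}$ for $(\hat p,\hat m,\hat n)$. The encoder first pads the inputs and then changes bases.

\emph{Step 1.} Split the three index ranges into groups as $\hat m=m+u_A+u_C$, $\hat p=p+v_A+u_B$, and $\hat n=n+v_B+v_C$. With respect to these groups, define
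\begin{align}\label{eq:pad}
A^\circ=\begin{pmatrix}A&*&0\\ *&*&*\\ 0&0&0\end{pmatrix},\qquad
B^\circ=\begin{pmatrix}B&*&0\\ 0&*&0\\ *&*&0\end{pmatrix}.
\end{align}
Every position marked $*$ holds its own uniformly random key block. The keys in $A^\circ$ form the list $Z$, and those in $B^\circ$ form $Z'$. This layout has three properties.
\begin{itemize}
\item The key positions of $A^\circ$ form a $(u_A,v_A)$-border of the rectangle made of its first two row groups. This rectangle contains $A$.
\item The key positions of $B^\circ$ form a $(u_B,v_B)$-border of the rectangle made of its first two column groups. This rectangle contains $B$.
\item The upper left corner of $A^\circ B^\circ$ is $AB$. The last $u_C$ block rows and the last $v_C$ block columns of $A^\circ B^\circ$ are zero. We call these the \emph{check positions}. They form a $(u_C,v_C)$-border of $[\hat m]\times[\hat n]$.
\end{itemize}

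\emph{Step 2.} Let $G,H,J$ be fixed, public, invertible matrices of orders $\hat m,\hat p,\hat n$, which act on block rows and block columns. Worker $i$ receives
\begin{align}\label{eq:shares}
\tilde A_i=\langle a_i,GA^\circ H\rangle,\qquad \tilde B_i=\langle b_i,H^{-1}B^\circ J\rangle.
\end{align}
By \eqref{eq:alg} and \eqref{eq:sandwich}, the results satisfy
\begin{align}\label{eq:full}
A^\circ B^\circ=G^{-1}\Big(\sum_{i=1}^Nc_i\otimes\tilde C_i\Big)J^{-1}.
\end{align}
When $G,H,J$ have entries in $\bF$, these equations can be rewritten as
\begin{align}\label{eq:primed}
\tilde A_i=\langle a_i',A^\circ\rangle,\qquad \tilde B_i=\langle b_i',B^\circ\rangle,\qquad A^\circ B^\circ=\sum_{i=1}^Nc_i'\otimes\tilde C_i,
\end{align}
where $a_i'=G^\tp a_iH^\tp$, $b_i'=(H^{-1})^\tp b_iJ^\tp$, and $c_i'=G^{-1}c_iJ^{-1}$.

\begin{remark}
Each kind of padding in \eqref{eq:pad} has a precedent for the schoolbook product. Keys along the inner dimension underlie the scheme of Mital, Ling, and G\"und\"uz \cite{dft}, and keys along the outer dimensions underlie that of Chang and Tandon \cite{changtandon}. The zero rows and columns become row and column checksums after the change of basis, as in Huang and Abraham \cite{abft} and Lee, Suh, and Ramchandran \cite{product}. Our contribution is to show that these devices protect an arbitrary bilinear algorithm, with the quadratic guarantee \eqref{eq:budget}.
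\end{remark}

\subsection{Choosing the Bases}

For invertible $G,H,J$ over an extension $\bE$ of $\bF$, consider the following conditions, in which linear combinations are taken over $\bE$.
\begin{itemize}
\item $\mathsf P_A(G,H)$: any combination of at most $T_A$ of the matrices $G^\tp a_iH^\tp$ that vanishes at the key positions of $A^\circ$ also vanishes at the positions of $A$.
\item $\mathsf P_B(H,J)$: any combination of at most $T_B$ of the matrices $(H^{-1})^\tp b_iJ^\tp$ that vanishes at the key positions of $B^\circ$ also vanishes at the positions of $B$.
\item $\mathsf P_C(G,J)$: any combination of at most $S$ of the matrices $G^{-1}c_iJ^{-1}$ that vanishes at the check positions is zero.
\end{itemize}
Part (a) of Theorem \ref{thm:sec} uses only the case $e=1$ of the next lemma. Automorphisms act on matrices entrywise.

\begin{lemma}\label{lem:choice}
Let $\bE=\bF_{q^e}$ with $q^e>eq_0$. There are invertible $G,H,J$ over $\bE$ such that $\mathsf P_A(G,\sigma H)$, $\mathsf P_B(H,\sigma J)$, and $\mathsf P_C(G,\sigma J)$ hold for every $\sigma\in\Gal(\bE/\bF)$.
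\end{lemma}

\begin{proof}
For each $\cT\subseteq[N]$ with $|\cT|\le T_A$, apply Lemma \ref{lem:poly} to the span of $\{a_i\}_{i\in\cT}$ and the key border of $A^\circ$. This is permitted by \eqref{eq:budget}, and it gives a polynomial $f_{A,\cT}$. Define $f_{B,\cT}$ for $|\cT|\le T_B$ and $f_{C,\cS}$ for $|\cS|\le S$ in the same way, using the $b_i$ with the key border of $B^\circ$ and the $c_i$ with the check positions. Writing $\adj$ for the adjugate, put
\begin{align}
f_A(G,H)&=\det G\,\det H\prod_{\cT}f_{A,\cT}(G^\tp,H^\tp),\nonumber\\
f_B(H,J)&=\det H\,\det J\prod_{\cT}f_{B,\cT}((\adj H)^\tp,J^\tp),\label{eq:fs}\\
f_C(G,J)&=\det G\,\det J\prod_{\cS}f_{C,\cS}(\adj G,\adj J).\nonumber
\end{align}
By homogeneity, using the adjugate of an invertible matrix in place of its inverse does not change whether a factor vanishes. Thus $f_A\ne0$, $f_B\ne0$, and $f_C\ne0$ imply $\mathsf P_A$, $\mathsf P_B$, and $\mathsf P_C$, respectively.

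Each factor in \eqref{eq:fs} is a nonzero polynomial over $\bF$. Indeed, a polynomial from Lemma \ref{lem:poly} is nonzero at some pair of invertible matrices over $\overline\bF$, and transposition and inversion permute the invertible matrices. Each product over subsets has at most $(N+1)^\kappa$ factors. Hence $f_A,f_B,f_C$ have degree at most
\begin{align}\label{eq:deg}
d+\kappa d(N+1)^\kappa\le q_0/2
\end{align}
in each of their two matrix arguments.

We now choose the matrices one at a time, using the fact that a nonzero polynomial of degree less than $|\bE|$ is nonzero at some point over $\bE$.

First choose $G$ so that $f_A(G,\cdot)$ and $f_C(G,\cdot)$ are nonzero polynomials. It suffices to keep one coefficient of each from vanishing, which is a condition of degree at most $q_0$. Since $f_A$ and $f_C$ have coefficients in $\bF$, the conjugate polynomials $f_A(\sigma^{-1}G,\cdot)$ and $f_C(\sigma^{-1}G,\cdot)$ are nonzero as well.

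Next choose $H$ so that $f_A(\sigma^{-1}G,H)\ne0$ for all $\sigma$ and $f_B(H,\cdot)$ is a nonzero polynomial. This is a condition of degree at most $(e+1)q_0/2\le eq_0$. As before, each $f_B(\sigma^{-1}H,\cdot)$ is then nonzero.

Finally choose $J$ so that $f_B(\sigma^{-1}H,J)\ne0$ and $f_C(\sigma^{-1}G,J)\ne0$ for all $\sigma$. This is a condition of degree at most $eq_0$. Applying $\sigma$ to the three nonzero values shows that $f_A(G,\sigma H)$, $f_B(H,\sigma J)$, and $f_C(G,\sigma J)$ are nonzero.
\end{proof}

\subsection{Security and Decodability}\label{subsec:verify}

Assume $q>q_0$, and take $G,H,J$ from Lemma \ref{lem:choice} with $e=1$.

Fix a coalition $\cT$ with $|\cT|\le T_A$, and list the blocks of $A$ and of $Z$ as columns. By \eqref{eq:primed}, the coalition holds $UA+VZ$, where the rows of $U$ and $V$ contain the entries of the $a_i'$, $i\in\cT$, at the positions of $A$ and at the key positions. Condition $\mathsf P_A$ says that $yV=0$ implies $yU=0$ for every row vector $y$. Hence there is a matrix $\Theta$ with
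\begin{align}\label{eq:mask}
U=V\Theta,\qquad\text{and so}\qquad(\tilde A_i)_{i\in\cT}=V(Z+\Theta A).
\end{align}
For every value of $A$, the list $Z+\Theta A$ is uniform. The coalition's blocks are therefore independent of $A$. The same argument with $\mathsf P_B$ applies to $B$, so the code is $(T_A,T_B)$-secure.

Now let $\cS$ be a set of at most $S$ stragglers. From the remaining results, the master computes
\begin{align}\label{eq:partial}
\sum_{i\notin\cS}c_i'\otimes\tilde C_i=A^\circ B^\circ-\Delta,\qquad\text{where}\quad\Delta=\sum_{i\in\cS}c_i'\otimes\tilde C_i.
\end{align}
As in \cite{pluto,spiizer}, the master does not need the missing results one by one, but only the total correction $\Delta$. Since $A^\circ B^\circ$ vanishes on the set $\Gamma_C$ of check positions, \eqref{eq:partial} reveals $\Delta|_{\Gamma_C}$. By $\mathsf P_C$, restriction to $\Gamma_C$ is injective on the span of $\{c_i'\}_{i\in\cS}$. Hence there is a linear map $\lambda$, depending only on the code and on $\cS$, such that
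\begin{align}\label{eq:lambda}
c_i'=\lambda(c_i'|_{\Gamma_C})\qquad\text{for all }i\in\cS.
\end{align}
Applying $\lambda$ blockwise gives $\Delta=\lambda(\Delta|_{\Gamma_C})$. The master adds $\Delta$ to \eqref{eq:partial} and reads $AB$ from the upper left corner. This decoder is linear and is correct for every value of the keys, which proves Theorem \ref{thm:sec}(a).

\subsection{Arbitrary Finite Fields}\label{subsec:small}

For part (b), take $G,H,J$ over $\bE=\bF_{q^e}$ from Lemma \ref{lem:choice}. The inputs and the workers' arithmetic remain over $\bF$. Only the coefficients of the encoder and decoder change.

Since $e$ divides $k_j$, a direct sum of copies of the regular representation gives a unital $\bF$-algebra embedding $\iota_j:\bE\to\bF^{k_j\times k_j}$, for $j=1,2,3$. We turn $G$, $H$, and $J$ into invertible block matrices over $\bF$ by applying $\iota_1$, $\iota_2$, and $\iota_3$, respectively, to their entries. The workers' inputs are again defined by \eqref{eq:shares}. Identity \eqref{eq:full} still holds, because \eqref{eq:alg} is valid for arbitrary blocks.

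The commutative ring $\Lambda=\bE\otimes_\bF\bE$ acts on $k_1\times k_2$ blocks by $(x\otimes y)\cdot X=\iota_1(x)X\iota_2(y)$. It acts in the same way on $k_2\times k_3$ blocks through $(\iota_2,\iota_3)$, and on $k_1\times k_3$ blocks through $(\iota_1,\iota_3)$. Expanding \eqref{eq:shares} and \eqref{eq:full} shows that \eqref{eq:primed} holds with matrices $a_i',b_i',c_i'$ over $\Lambda$. For example,
\begin{align}
(a_i')_{j'k'}=\sum_{j,k}(a_i)_{jk}\,G_{jj'}\otimes H_{k'k}.
\end{align}
Because $\bE/\bF$ is a Galois extension, the map $x\otimes y\mapsto(x\,\sigma(y))_\sigma$ is a ring isomorphism from $\Lambda$ to $\prod_{\sigma\in\Gal(\bE/\bF)}\bE$. The $\sigma$-components of $a_i'$, $b_i'$, and $c_i'$ are
\begin{align}
G^\tp a_i(\sigma H)^\tp,\qquad (H^{-1})^\tp b_i(\sigma J)^\tp,\qquad G^{-1}c_i(\sigma J)^{-1}.
\end{align}
By Lemma \ref{lem:choice}, the equations $U=V\Theta$ and \eqref{eq:lambda} can be solved for $\Theta$ and $\lambda$ in each component, and hence over $\Lambda$. The arguments of Section \ref{subsec:verify} use only these equations and the invariance of uniform keys under translation. They apply unchanged, which proves Theorem \ref{thm:sec}(b).

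\section{Achievability Schemes for the Private Settings}\label{sec:pri}

We now construct the schemes of Theorem \ref{thm:pri}. The idea of building private queries on top of a secure code is due to Zhu and Li \cite{zhuli}, who developed it for polynomial and Lagrange codes. It goes back to the use of secret sharing in private information retrieval \cite{pir}. For our codes, the only property needed is \eqref{eq:mask}. Let $\Lambda$ be the ring of Section \ref{subsec:small}, which is just $\bF$ when $e=1$.

Write the second input of worker $i$ in the secure code as $\tilde B_i=U_i'B+V_i'Z'$, with row vectors $U_i',V_i'$ over $\Lambda$. List the library as a column $\boldsymbol B$ of $Mpn$ blocks, and let $\Pi_D$ be the $0$--$1$ matrix with $\Pi_D\boldsymbol B=B^{(D)}$. The master draws a uniformly random matrix $\Phi$ over $\Lambda$, independent of everything else, with one row per key block of $B^\circ$ and $Mpn$ columns. It sends worker $i$ the block $\tilde A_i$ of the secure code and the query
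\begin{align}
Q_i=U_i'\Pi_D+V_i'\Phi.
\end{align}
The worker sets $\tilde B_i=Q_i\boldsymbol B$. This is exactly the secure encoding of $B^{(D)}$ with keys $Z'=\Phi\boldsymbol B$. The decoder is correct for all values of the keys, so any $N-S$ results give $AB^{(D)}$.

For $|\cT|\le T_B$, stack the rows $U_i'$ and $V_i'$, $i\in\cT$, into matrices $U'$ and $V'$. As in \eqref{eq:mask}, we have $U'=V'\Theta'$ for some $\Theta'$, and so
\begin{align}\label{eq:query}
(Q_i)_{i\in\cT}=V'(\Phi+\Theta'\Pi_D).
\end{align}
The distribution of the right-hand side does not depend on $D$. Since $(D,\Phi)$ is independent of $(A,Z,\boldsymbol B)$, condition \eqref{eq:priv} follows. Condition \eqref{eq:privsec} follows from the security of the blocks $\tilde A_i$, because the queries and the library are jointly independent of $(A,Z)$.

In the fully private setting, the master builds a second query for the library $\boldsymbol A$ in the same way, using an independent random matrix. For a coalition of size at most $\min\{T_A,T_B\}$, the two lists of queries are independent given $D$, and by \eqref{eq:query} neither distribution depends on $D$. The request and the queries are jointly independent of the libraries. This proves \eqref{eq:fpriv}.

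\section{Achievability Schemes for the Batch Setting}\label{sec:batch}

A bilinear algorithm of length $N$ for $L$ products of format $(\hat p,\hat m,\hat n)$ consists of matrices $a_i^{(\ell)},b_i^{(\ell)},c_i^{(\ell)}$ such that, for all inputs and all $\ell\in[L]$,
\begin{align}
X^{(\ell)}Y^{(\ell)}=\sum_{i=1}^Nc_i^{(\ell)}\otimes\bigg(\sum_{j=1}^L\langle a_i^{(j)},X^{(j)}\rangle\sum_{k=1}^L\langle b_i^{(k)},Y^{(k)}\rangle\bigg).
\end{align}
It need not treat the $L$ products separately. We pad each pair of inputs as in \eqref{eq:pad}, with independent keys, and give worker $i$
\begin{align}
\tilde A_i=\sum_{\ell=1}^L\langle a_i^{(\ell)},GA^{(\ell)\circ}H\rangle,\qquad
\tilde B_i=\sum_{\ell=1}^L\langle b_i^{(\ell)},H^{-1}B^{(\ell)\circ}J\rangle.
\end{align}

The proof of Lemma \ref{lem:choice} treats the $a_i,b_i,c_i$ as arbitrary matrices. We may therefore extend the products in \eqref{eq:fs} over all $\ell\in[L]$, which multiplies the degree bound \eqref{eq:deg} by at most $L$. If $q^e>eLq_0$, a single choice of $G,H,J$ then satisfies the conclusion of the lemma for each of the $L$ families $(a_i^{(\ell)},b_i^{(\ell)},c_i^{(\ell)})_{i\in[N]}$.

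Applying \eqref{eq:mask} to each family shows that a coalition of size at most $T_A$ holds
\begin{align}\label{eq:batchmask}
\sum_{\ell=1}^LV^{(\ell)}\big(Z^{(\ell)}+\Theta^{(\ell)}A^{(\ell)}\big),
\end{align}
which is independent of the list of left factors. The right factors are treated in the same way.

For decoding, identity \eqref{eq:full} holds for each $\ell$, with $c_i^{(\ell)}$ in place of $c_i$ and with $A^{(\ell)\circ}B^{(\ell)\circ}$ on the left. The decoder of Section \ref{subsec:verify} assumes nothing about the values of the missing results. The master can thus run it once for each $\ell$ on the same $N-S$ responses.

Finally, \eqref{eq:batchmask} is an instance of \eqref{eq:mask} with a block-diagonal $\Theta$, so the queries of Section \ref{sec:pri} apply to libraries whose items are lists of $L$ matrices. This proves the achievability statements of Theorem \ref{thm:batch}.

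\section{Comparison with the Bilinear Complexity and Converse Bounds}\label{sec:opt}

This section proves Theorem \ref{thm:opt} and the remaining statements of Theorems \ref{thm:pri} and \ref{thm:batch}.

\subsection{The Cost of Padding}

For part (a), choose
\begin{align}
v_A=u_B=\lfloor\varepsilon p_0\rfloor,\qquad u_A=u_C=\lfloor\varepsilon m_0\rfloor,\qquad v_B=v_C=\lfloor\varepsilon n_0\rfloor.
\end{align}
Then \eqref{eq:budget} holds, since $\lfloor x\rfloor+1>x$. The three arguments of $R$ are shifted by integers $\delta_p\le2\varepsilon p_0$, $\delta_m\le2\varepsilon m_0$, and $\delta_n\le2\varepsilon n_0$, which are the same for all partitions under consideration.

Fix any values of the last two arguments, and let $g(p)$ be the base-$2$ logarithm of $R$ as a function of the first. Monotonicity and subadditivity give $g(2p_0+j)\le g(2p_0+2j)\le g(p_0+j)+1$ for $j\ge0$. Telescoping,
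\begin{align}\label{eq:tele}
\frac1{p_0}\sum_{p=p_0}^{2p_0-1}\big(g(p+\delta_p)-g(p)\big)
=\frac1{p_0}\sum_{j=0}^{\delta_p-1}\big(g(2p_0+j)-g(p_0+j)\big)\le\frac{\delta_p}{p_0}\le2\varepsilon.
\end{align}
The same estimate holds for each of the other two arguments. Shifting the arguments one after another shows that the average of $\log_2(N/R(p,m,n))$ is at most $6\varepsilon$. This is the bound on the geometric mean. The logarithm is nonnegative, so by Markov's inequality it exceeds $\sqrt\varepsilon$ for at most a fraction $6\sqrt\varepsilon$ of the partitions.

For part (b), use the same padding and let $g(n)=\log_2R(n,n,n)$. Now $g(2n_0+j)\le g(n_0+j)+3$, so the computation \eqref{eq:tele} again bounds the average by $6\varepsilon$. Both parts use only monotonicity and subadditivity in each argument, so they hold for $R_L$ as well.

For part (c), set all six padding parameters to $\lfloor\sqrt\kappa\rfloor$, and let $\delta=2\lfloor\sqrt\kappa\rfloor\le2n$. By subadditivity, monotonicity, and symmetry,
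\begin{align}
N-R(n,n,n)\le3R(\delta,n+\delta,n+\delta)\le3\Big\lceil\frac{n+\delta}{\delta}\Big\rceil^2R(\delta,\delta,\delta)=O(n^2\delta^{\tau-2}).
\end{align}
If $\kappa\le n^{2-\gamma}$, this is $O(n^{2+(1-\gamma/2)(\tau-2)})$. When $\omega>2$ and $\tau$ is close enough to $\omega$, the exponent is less than $\omega$. Since $R(n,n,n)\ge n^\omega$, the overhead is $o(R(n,n,n))$.

\subsection{Converse Bounds}

The bound $R(p,m,n)+T$ is stated in \cite{source}. We obtain $R(p,m,n)+T_A+T_B$ by applying the standard substitution argument to both inputs.

Consider a $(T_A,T_B)$-secure linear code with recovery threshold $K$, and fix $K$ workers. Among them choose disjoint sets $\cT_A$ and $\cT_B$, of sizes at most $T_A$ and $T_B$, that together contain $\min\{K,T_A+T_B\}$ workers. Write $(\tilde A_i)_{i\in\cT_A}=UA+VZ$. If some row vector $y$ had $yV=0$ and $yU\ne0$, this coalition would learn a nonzero combination of the blocks of $A$. Security therefore forces $U=V\Theta$ for some $\Theta$, and the substitution $Z=-\Theta A$ makes $\tilde A_i=0$ for all $i\in\cT_A$. Likewise, a substitution $Z'=-\Theta'B$ makes $\tilde B_i=0$ for all $i\in\cT_B$.

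The decoding identities hold for every value of the keys. After the two substitutions they express $AB$ through the products of the remaining workers, each of which multiplies a linear form in $A$ by a linear form in $B$. Hence
\begin{align}
K-\min\{K,T_A+T_B\}\ge R(p,m,n)\ge1,
\end{align}
which gives $K\ge R(p,m,n)+T_A+T_B$.

For a linear private or fully private scheme, fix the request and the queries, and set all keys and all unrequested library items to zero. Any $K$ workers then form a bilinear algorithm, so $K\ge R(p,m,n)$. Both arguments apply to batches, with $R_L$ in place of $R$.

It remains to verify the example in Remark \ref{rem:barrier}. Let $p=m=1$ and $T_A=1$, take scalar blocks, and set $Z'=0$. Worker $i$ computes $(\alpha_iA+\zeta_i(Z))\beta_i(B)$ for a scalar $\alpha_i$ and linear forms $\zeta_i,\beta_i$. Security requires $\zeta_i\ne0$ whenever $\alpha_i\ne0$. The span of these $N$ bilinear forms contains the $n$ independent forms $AB_j$, so there are $n$ workers with $\alpha_i\ne0$ whose forms $\beta_i$ are independent. Consider the linear map on this span that sets $A=0$. Its kernel contains the $n$ forms $AB_j$, and its image contains the $n$ independent forms $\zeta_i\beta_i$ of those workers. Hence $N\ge2n$.

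\section{Conclusion and Future Directions}

We showed that security against $T$ colluders and tolerance of $S$ stragglers can be obtained from any bilinear algorithm, at the cost of $O(\sqrt T+\sqrt S)$ block rows and columns. For $p=m=n$ and $T,S=o(n^2)$, this closes the factor-of-$2$ gap of \cite{source} for almost all $n$ over sufficiently large fields, in the secure, private, and batch settings. The same numbers of workers are achieved over every finite field when the block dimensions are suitably divisible.

Three questions remain. First, we do not know whether the factor of $2$ can be reduced for balanced partitions when the number of stragglers is unrestricted. Second, the exceptional values of $n$ in Theorem \ref{thm:opt}(b) would disappear if one could show that $R(n+\delta,n+\delta,n+\delta)=(1+o(1))R(n,n,n)$ whenever $\delta=o(n)$. Third, our bases come from an existence argument over a field of size $N^{O(\kappa)}$. Explicit bases over fields of polynomial size, even for Strassen's algorithm alone, would make the codes easier to deploy.

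\end{document}
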